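# Heuristic-Guided Simulation Solves Stopping Games in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning when the environment is an arbitrary exogenous process that is available only through a simulator. Known general methods for two-player stopping games and for mode switching have a cost that is exponential in the horizon $T$ or grows with the size of the state space. We show that every zero-sum stopping game with bounded payoffs can be solved to accuracy $\varepsilon$ at cost $\mathrm{poly}(T,1/\varepsilon)$, on any state space. The same bound follows for optimal switching between two modes, for convex control on a line, and for a class of arbitrarily deep nested expectations. The algorithm repeatedly uses a heuristic value function to pose a short-horizon problem whose solution is a better heuristic. We also show that the result cannot extend much further: with four modes, every black-box algorithm needs $(T/\varepsilon)^{\Omega(\log\log(T/\varepsilon))}$ simulator calls.

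## 1 Introduction

In many sequential decision problems, the agent controls a small part of the state and only observes the rest. A server is switched on or off as traffic changes. Inventory is adjusted as demand evolves. A contract is ended by one of two parties as prices move. The uncontrolled process may be high-dimensional and history-dependent, and often it can only be simulated.

Sparse sampling [1] handles such problems without reference to the number of states, but its cost is exponential in the horizon. Goldberg and Chen [2] broke this barrier for a single player who stops once, at cost $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$. Their method relies on hindsight giving a one-sided bound on the value. This fails when an opponent may also stop. The value then obeys the recursion of a Dynkin game [3, 4],

$$v(x)=\min\big\{u(x),\ \max\{\ell(x),\ \mathbb E_{x'|x}\,v(x')\}\big\},\tag{1}$$

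which is neither convex nor concave. The same recursion governs a single agent who may switch back and forth between two modes. We know of no earlier simulation bound for (1) that is polynomial in $T$, even at fixed accuracy.

We give an algorithm that is polynomial in both $T$ and $1/\varepsilon$. It builds on heuristic-guided reinforcement learning (HuRL), due to Cheng, Kolobov and Swaminathan [5]. HuRL shortens the horizon by mixing a heuristic $h$ into the continuation value:

$$\text{continuation}\ \longmapsto\ (1-\lambda)\,h+\lambda\cdot\text{continuation}.\tag{2}$$

If (2) is applied at every step with a constant $\lambda$, the new problem is easy, but its solution may be no more accurate than $h$. We apply (2) only at certain random times, which are found with the help of coarser heuristics. On this clock a constant $\lambda$ reduces the error by a factor of 16. After $O(\log(1/\varepsilon))$ rounds, each of which multiplies the cost by an amortized constant, we reach accuracy $\varepsilon$.

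Our second result shows that a constant number of controlled states does not by itself give polynomial cost. With four modes, an instance can force a binary search over time at each of $\Omega(\log(1/\varepsilon))$ nested levels.

## 2 Preliminaries

### 2.1 Notation

A Markov chain moves through measurable layers $\mathcal X_0,\dots,\mathcal X_T$, and the states of $\mathcal X_T$ are terminal. A non-Markov process is covered by taking its history as the state. A run from $x$ is written $x_0=x,x_1,\dots$, and sums along a run include only nonterminal times. Norms are supremum norms. For nonterminal $x$, let

$$Pf(x)=\mathbb E_{x'|x}f(x'),\qquad Df=f-Pf .$$

We write $f\preceq_a g$ if $\mathbb E_x\sum_{t<\tau}(f-g)(x_t)\le a$ for all states $x$ and stopping times $\tau$. These relations can be scaled by positive numbers, added and chained, with the constants scaling and adding accordingly.

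### 2.2 Setup: Planning with a Simulator

Given a handle to a state that has already been seen, the simulator returns a new handle to an independent successor, together with that successor's payoffs. *Cost* counts simulator calls, arithmetic operations and uniform random numbers.

**Stopping games.** Each state has payoffs $0\le\ell\le u\le1$, with $\ell=u$ at terminal states. The maximizer receives $\ell$ if she stops first, and $u$ if the minimizer stops first. The value satisfies (1), with $v=\ell$ at terminal states.

**Switching problems.** An agent in mode $i\in\{1,\dots,S\}$ at state $x$ chooses a mode $j$ and earns $r_{ij}(x)\in[-1,1]$. Thus $V_i=\max_j(r_{ij}+PV_j)$, with given terminal values in $[-1,1]$.

## 3 Heuristic-Guided Simulation

### 3.1 Algorithm

The algorithm handles two kinds of objects, each represented by sampling routines. Every call uses fresh randomness and costs at least 1. The absolute constant $\gamma_*$ is fixed in Section 4.2.

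**Definition 3.1.** A *heuristic of scale $\varepsilon$ and cost $F$* consists of a function $h$ and a probability $\rho(x)$ at each nonterminal state, such that:

- **(H1)** A sampler $H(x)$ has mean $h(x)$, satisfies $\mathbb E(H(x)-v(x))^2\le\varepsilon^2$, and has expected cost at most $F$.
- **(H2)** $|Dh|\le3\varepsilon\rho$, and a sampler $B(x)$ has mean $Dh(x)$ and $\mathbb EB(x)^2\le9\varepsilon^2\rho(x)$. This sampler and a coin of bias $\rho(x)$ each have expected cost at most $F\rho(x)$.
- **(H3)** If $\|g-v\|\le\varepsilon/4$, then $|Dh|\preceq_\varepsilon2|Dg|$ and $\gamma_*\varepsilon\rho\preceq_\varepsilon|Dg|$.

Condition (H3) says that $h$ has little more drift than any good approximation of $v$ must have.

Fix a width $\delta$. At nonterminal states let $\bar\ell=\ell-\delta$ and $\bar u=u+\delta$. The widened game has a value $\bar v$ with $\|\bar v-v\|\le\delta$. Let $\Pi$ be the projection onto $[\bar\ell(x),\bar u(x)]$, and let $\Pi^qz=(1-q)z+q\Pi z$. For functions $q$ and $r$, define

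$$w^{q,r}=r+\Pi^q(Pw^{q,r}),\qquad w^{q,r}=v\text{ at terminal states}.$$

This is the value when stopping is allowed only with probability $q(x)$ and a running reward $r$ is added.

**Definition 3.2.** A *schedule* is a sampler that returns, at a nonterminal state $x$, either nothing, an unmarked *tick*, or a *marked* tick. Let $p(x)$ be the probability of a tick and $q(x)\le p(x)$ the probability of a mark. It is a *$(\gamma,L)$-schedule of cost $F$* if:

- **(S1)** $\|w^{q,r}-\bar v\|\le L$ whenever $|r|\le\gamma p$.
- **(S2)** $\gamma p\preceq_\delta|Dg|$ whenever $\|g-v\|\le\delta$.
- **(S3)** Its expected cost at $x$ is at most $Fp(x)$.

By (S1), we may restrict both players to marked times and also make an error of $\gamma$ at every tick. The first routine increases this tolerance $\gamma$.

**Thin.** The inputs are a heuristic of scale $\varepsilon$, a $(\gamma,L)$-schedule and a precision $\theta$. Set

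$$\kappa=\theta^2/\varepsilon,\qquad n=\lceil\varepsilon/\gamma+1/\gamma_*+15\varepsilon/\kappa\rceil,\qquad\tilde p=1-(1-p)(1-\rho).$$

Consider a run with marks drawn from the schedule. Independently, *cut* each nonterminal time $t\ge1$ with probability $\tilde p(x_t)/n$. Define the martingale

$$M_t=h(x_t)+\textstyle\sum_{s<t}Dh(x_s).$$

Let $J_t=[h(x_t)-2\varepsilon,\,h(x_t)+2\varepsilon]$, intersected with $[\bar\ell(x_t)-\theta,\,\bar u(x_t)+\theta]$ if $t$ is marked. At the terminal time let $J_t=\{v(x_t)\}$. In all cases $v(x_t)\in J_t$. Put $I_t=J_t-M_t$.

Two hindsight values start at the single point of the terminal interval and are computed backward:

$$Z^\pm_t=\begin{cases}h(x_t)\pm2\varepsilon-M_t&\text{if $t$ is cut},\\ \text{the projection of $Z^\pm_{t+1}$ onto $I_t$}&\text{otherwise.}\end{cases}$$

Let $Y_t=\operatorname{dist}(Z^+_{t+1},I_t)+\operatorname{dist}(Z^-_{t+1},I_t)$, and let $y(x)=\mathbb E_x[Y_0\mid 0\text{ is marked}]$.

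The new schedule first calls the old one. On a mark, it computes an estimate $\hat y\in[0,14\varepsilon]$ with $\mathbb E|\hat y-y(x)|\le\kappa/n$. It *keeps* the mark with probability $\hat y/(\hat y+\kappa)+1/n$, which is at most 1. If no mark is kept, it returns an unmarked tick with probability $\tilde p(x)/n$.

**Blend.** The inputs are a heuristic and a schedule. Set $\lambda=1-\gamma_*/6$, and let $\sigma\ge0$ be the first tick or terminal time. Define $w(x)=\mathbb E_x\,\omega_\sigma$, where

$$\omega=\begin{cases}(1-\lambda)h+\lambda\,\Pi(Pw)&\text{at a marked tick},\\(1-\lambda)h+\lambda\,Pw&\text{at an unmarked tick},\\ v&\text{at a terminal state.}\end{cases}\tag{3}$$

Blend approximates (3) by nested Monte Carlo of constant depth, with $M$ as a control variate. The mean of this estimator is the new heuristic. Appendix A.2 gives the samplers.

> **Algorithm 1.** Let $\varepsilon_k=16^{-k}$. Heuristic $0$ is $h=0$, $\rho=1/T$. Heuristic $k+1$ is defined from heuristics $0,\dots,k$ as follows.
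>
> 1. Set $\delta=\varepsilon_k/64$, $\iota=\lceil\log_2(k+1)\rceil$ and $\theta_i=2^{-i}\delta/32$.
> 2. Start from $p=q=1$, which is a $(\theta_\iota/(2T),\theta_\iota)$-schedule.
> 3. For $i=\iota,\dots,0$, apply Thin with heuristic $j_i=\max\{k+1-2^i,0\}$ and precision $\theta_i$.
> 4. Apply Blend to heuristic $k$ and the final schedule.

Nothing is tabulated. The algorithm defines samplers that call one another recursively.

### 3.2 Blending as Horizon Reduction

Equation (3) is HuRL's reshaped problem with time measured in ticks. Its horizon is $1/(1-\lambda)$ ticks, a constant, although one tick may span most of the $T$ steps. Mixing in $h$ causes an error of order $(1-\lambda)\varepsilon$ per tick, and (S1) absorbs this error.

The gaps $2^i$ in step 3 matter. A heuristic that is $d$ levels too coarse can thin the schedule at an overhead of $2^{O(d)}$. Using every level would multiply these overheads to $2^{O(k^2)}$. Using doubling gaps keeps their product at $2^{O(k)}$.

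### 3.3 A Toy Example

Take a deterministic chain with terminal payoff 1 and a constant heuristic. If every interval $[\ell,u]$ is $[0.4,0.6]$, then only the last projection changes the value. Thin keeps that mark with high probability and drops almost all the others.

If the intervals alternate between $[0.6,1]$ and $[0,0.4]$, then every projection matters and Thin keeps most marks. But the distant future is now irrelevant, so frequent ticks do no harm.

The difficult case lies between these, when successive intervals overlap or miss each other by an amount too small for the heuristic to detect. Widening by $\delta$ keeps such oscillations from adding drift to the heuristic before they can be resolved.

## 4 Theoretical Analysis

We first state the upper bound and its consequences, then the guarantees for the two routines, and finally the lower bound. Proofs are in Appendix A.

### 4.1 Polynomial Cost

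**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every stopping game, state $x$, and $\varepsilon,\alpha\in(0,1/2)$, one can estimate $v(x)$ within $\varepsilon$, with probability at least $1-\alpha$, at expected cost $O\big((T/\varepsilon)^C\log(1/\alpha)\big)$.*

**Corollary 4.2.** *Each of the following can be done at expected cost $\mathrm{poly}(T,1/\varepsilon)$, and $\mathrm{poly}(S,T,1/\varepsilon)$ in part 3.*

1. *Playing an $\varepsilon$-optimal strategy for either player of a stopping game.*
2. *Playing an $\varepsilon$-optimal policy, and estimating its value, in any two-mode switching problem.*
3. *Doing the same with $S$ modes when $-r_{ij}=c^+(x)(j-i)_++c^-(x)(i-j)_++f_x(j)$, where $c^\pm\ge0$ and both $f_x$ and the terminal cost are convex in the mode.*
4. *Estimating a nested expectation $z(x)=\varphi_x(Pz(x))$ with terminal values in $[0,1]$. Here each $\varphi_x:[0,1]\to[0,1]$ is nondecreasing and 1-Lipschitz, and the superlevel sets of $\varphi_x'$ are intervals available to the algorithm.*

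Part 3 includes capacity provisioning under arbitrarily correlated demand. Part 4 includes convex, concave and sigmoid-shaped maps.

### 4.2 Thinning and Blending

**Proposition 4.3.** *There are absolute constants $c\in(0,1]$ and $b$, with $c$ independent of $\gamma_*$, such that the following holds. Give Thin a heuristic of scale $\varepsilon$ and cost $F_h$, and a $(\gamma,L)$-schedule of cost $F$. Suppose that*

$$\|Dv\|\le\delta\le\varepsilon/64,\qquad2\gamma\le\theta,\qquad L+13\theta\le\delta .$$

*Then Thin returns a $(c\theta^4/\varepsilon^3,\ L+13\theta)$-schedule of cost $n^b(F+F_h)$, whose tick probability is at least $\rho/n$.*

The new tolerance does not depend on the old one, which affects only the cost. We now fix $\gamma_*=2^{-44}c$.

**Proposition 4.4.** *Let $\delta=\varepsilon/64\ge\|Dv\|$. Give Blend a heuristic of scale $\varepsilon$ and cost $F_h$, and a $(\gamma_*\varepsilon,\delta)$-schedule of cost $F$ with $p\ge\rho/n$, where $n\ge2$. Then Blend returns a heuristic of scale $\varepsilon/16$ and cost $n^{O(1)}(F+F_h)$.*

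The condition on $\|Dv\|$ can always be met by subdividing time (Lemma B.1).

### 4.3 Four Modes Are Too Many

**Theorem 4.5.** *Let $K,r\ge1$ be integers, $T=K(2\cdot4^r+4)$ and $\varepsilon=16^{-K}/8$. Suppose an algorithm estimates the value of every four-mode switching problem of horizon $T$ within $\varepsilon$, with probability at least $2/3$. Then on some instance it makes at least $\frac13(r/2)^K$ simulator calls in expectation.*

For $r=K$ the bound is $(T/\varepsilon)^{\Omega(\log\log(T/\varepsilon))}$. So two modes admit a fully polynomial scheme and four modes do not.

## 5 Related Work

**Simulation without dependence on the state space.** The closest work is that of Goldberg and Chen [2], whose problem is the special case $u\equiv1$ at nonterminal states. AmaniHamedani et al. [6] use related recursive estimators, at a cost exponential in the number of nesting levels. Cetin, Chen and Goldberg [7] reach error $\varepsilon T$ for online packing at cost $(1/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}$. Nested Monte Carlo [8, 9] has good rates in $\varepsilon$ at fixed depth, but its bounds deteriorate exponentially with the depth.

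**Heuristics and horizon reduction.** The blend (2) comes from HuRL [5] and is closely related to the $\kappa$-greedy operator of Efroni et al. [10]. Subtracting $M$ is a pathwise form of potential-based shaping [11]. Using coarse estimates as control variates for finer ones is the idea of multilevel Monte Carlo [12].

**Hindsight bounds.** Martingale-penalized hindsight values are due to Rogers [13] and Haugh and Kogan [14], and were extended to games by Kühn, Kyprianou and van Schaik [15]. Chen and Glasserman [16] and Chen et al. [17] iterate such bounds, with convergence after a number of rounds that grows with $T$. Sinclair et al. [18] use hindsight for learning with exogenous inputs. We use hindsight only to decide which times to keep.

**Other borrowed ideas.** The links between stopping games, switching and one-dimensional control are classical [19, 20]. The minimal-variation property of iterated projections, used in Lemma A.1, underlies the theory of truncated variation [21]. The composition argument in Theorem 4.5 follows the idea of sabotage and conflict complexity [22, 23].

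## 6 Discussion and Limitations

Horizon reduction with heuristics gives a fully polynomial algorithm for stopping games, provided the horizon is measured on a suitable clock. The exponent $C$ is very large and we have not tried to reduce it, so the algorithm is not practical as stated. The error is additive. The lower bound concerns black-box simulators and says nothing about algorithms that inspect a description of the process. Three modes remain open, as do nested expectations with arbitrary 1-Lipschitz maps.

## References

[1] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[2] D. Goldberg, Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

[3] E. Dynkin. Game variant of a problem on optimal stopping. *Soviet Math. Dokl.*, 1969.

[4] Y. Kifer. Game options. *Finance and Stochastics*, 2000.

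[5] C.-A. Cheng, A. Kolobov, A. Swaminathan. Heuristic-guided reinforcement learning. *NeurIPS*, 2021.

[6] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, A. Saberi. Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829.

[7] S. Cetin, Y. Chen, D. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[8] T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

[9] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[10] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

[11] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[12] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

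[13] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.

[14] M. Haugh, L. Kogan. Pricing American options: a duality approach. *Operations Research*, 2004.

[15] C. Kühn, A. Kyprianou, K. van Schaik. Pricing Israeli options: a pathwise approach. *Stochastics*, 2007.

[16] N. Chen, P. Glasserman. Additive and multiplicative duals for American option pricing. *Finance and Stochastics*, 2007.

[17] N. Chen, X. Ma, Y. Liu, W. Yu. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.

[18] S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

[19] S. Hamadène, M. Jeanblanc. On the starting and stopping problem. *Mathematics of Operations Research*, 2007.

[20] I. Karatzas, H. Wang. Connections between bounded-variation control and Dynkin games. In *Optimal Control and Partial Differential Equations*, 2001.

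[21] R. Łochowski, P. Miłoś. On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Processes and their Applications*, 2013.

[22] S. Ben-David, R. Kothari. Randomized query complexity of sabotaged and composed functions. *ICALP*, 2016.

[23] D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.

## Appendix A: Deferred Proofs

### A.1 Proof of Proposition 4.3

Write $\eta=\theta/\varepsilon\le1/64$ and $\gamma'=c\eta^2\kappa=c\theta^4/\varepsilon^3$. Let $p'$ and $q'=q\pi$ describe the new schedule, where $\pi(x)$ is the probability of keeping a mark.

The map $z\mapsto z/(z+\kappa)$ is $1/\kappa$-Lipschitz on $[0,\infty)$. Hence $y/(y+\kappa)\le\pi\le y/\kappa+2/n$, and so

$$(1-\pi)y\le\kappa\pi,\qquad\tilde p/n\le p'\le qy/\kappa+3\tilde p/n.\tag{4}$$

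Let $a_t=h(x_t)-M_t$. Then $|a_{t+1}-a_t|\le3\varepsilon$ by (H2). The interval $I_t$ and the points $Z_t^\pm$ lie within $2\varepsilon$ of $a_t$, so $Y_t\le14\varepsilon$. Given the run up to a marked time $t$, the mean of $Y_t$ is $y(x_t)$.

The first lemma bounds the number of new ticks.

**Lemma A.1.** *For a sufficiently small absolute constant $c$, the relation*

$$\gamma'p'\preceq_\theta\eta\,(|Dg|+\gamma p)$$

*holds if (i) $\|g-v\|\le\delta$, or (ii) $g=w^{q,r}$ with $r=\pm\gamma p$.*

*Proof.* Fix $x$ and a stopping time $\tau$. All sums below run over $t<\tau$. Put $\Lambda=\varepsilon+\mathbb E\sum(|Dg|+\gamma p)$. In both cases $\|g-v\|\le2\delta$, so (H3) applies. With the choice of $n$, it gives

$$\textstyle\mathbb E\sum|Dh|\le2\Lambda,\qquad\varepsilon\,\mathbb E\sum\tilde p/n\le\mathbb E\sum(\gamma p+\gamma_*\varepsilon\rho)\le\Lambda.\tag{5}$$

We build a sequence that stays in the intervals $I_t$ and moves little. In case (i), let $G_t=g(x_t)$. In case (ii), let $G_t=r+\Pi(Pg)$ at marks, $G_t=r+Pg$ at other nonterminal times, and $G_t=v$ at the terminal time. In the filtration of states and marks, $\mathbb E_tG_{t+1}=Pg(x_t)$. Moreover:

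- $|G_t-v(x_t)|\le4\delta$;
- at marks, $G_t$ is within $\theta/2$ of $[\bar\ell,\bar u]$;
- $\mathbb E\big[|G_t-Pg(x_t)|\,\big|\,x_t\big]\le(|Dg|+2\gamma p)(x_t)$, so $\mathbb E\sum|G_t-Pg(x_t)|\le2\Lambda$.

Let $X_t=G_t-h(x_t)$, so that $|X_t|\le2\varepsilon$. Let $N$ be the martingale with $N_0=0$ and increments $X_{t+1}-\mathbb E_tX_{t+1}$. Since $X_t-\mathbb E_tX_{t+1}=G_t-Pg(x_t)-Dh(x_t)$,

$$\textstyle\mathbb EN_\tau^2=\mathbb E\sum\big(X_{t+1}^2-(\mathbb E_tX_{t+1})^2\big)\le4\varepsilon^2+4\varepsilon\,\mathbb E\sum|X_t-\mathbb E_tX_{t+1}|\le20\varepsilon\Lambda .$$

Lemma B.4 gives a process $\tilde N$ with $|\tilde N-N|\le\theta/2$ and expected variation at most $40\Lambda/\eta$ up to time $\tau$. Set $\zeta_t=G_t-M_t-N_t+\tilde N_t$. Then $|\zeta_t-a_t|\le2\varepsilon$ always, and $\zeta_t\in I_t$ at nonterminal times. Also

$$\zeta_{t+1}-\zeta_t=\tilde N_{t+1}-\tilde N_t-(G_t-Pg(x_t)).$$

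Therefore $\mathbb E\sum|\zeta_{t+1}-\zeta_t|\le42\Lambda/\eta$.

For $Z=Z^+$ or $Z^-$, Lemma B.3 gives

$$\operatorname{dist}(Z_{t+1},I_t)+|Z_t-\zeta_t|\le|Z_{t+1}-\zeta_{t+1}|+|\zeta_{t+1}-\zeta_t|+4\varepsilon\,\mathbf 1\{t\text{ is cut}\}.$$

Summing over $t$ and using (5), we get $\mathbb E\sum qy\le\mathbb E\sum Y_t=O(\Lambda/\eta)$. By (4), $\kappa\,\mathbb E\sum p'=O(\Lambda/\eta)$, with a constant that does not depend on $\gamma_*$. For small $c$ this yields $\gamma'\,\mathbb E\sum p'\le\eta\Lambda$, which is the claim. ∎

Case (i) and the old (S2) give $\gamma'p'\preceq_{2\theta}2\eta|Dg|$. This implies (S2) for the new schedule.

For (S1), it suffices by monotonicity to treat the rewards $\pm\gamma'p'$. The construction is symmetric in the two players, so we prove only the upper bound, for $r'=\gamma'p'$. We first add this reward while keeping the old marks.

**Lemma A.2.** $w^{q,r'}\le\bar v+L+2\theta$.

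*Proof.* Let $w=w^{q,\gamma p}$ and $\Delta=\operatorname{dist}(Pw,[\bar\ell,\bar u])$. Then $\Delta\le|Pw-v|\le\varepsilon$ and $|Dw|\le\gamma p+q\Delta$. By Lemma A.1(ii) and Lemma B.2, there is a function $\Psi$ with $0\le\Psi\le\theta$ and

$$r'\le\gamma p+\eta q\Delta+D\Psi .$$

Since $\eta\Delta\le\min\{\theta,\Delta\}$, Lemma B.3 gives

$$r'+\Pi^q(Pw+\theta+P\Psi)\le r'+P\Psi+\Pi^q(Pw)+\theta-q\min\{\theta,\Delta\}\le w+\theta+\Psi .$$

Backward induction yields $w^{q,r'}\le w+\theta+\Psi$. Finally, $w\le\bar v+L$ by the old (S1). ∎

Next we drop the marks. The idea is that a minimizer who loses a chance to stop can wait for a comparable one.

**Lemma A.3.** $w'\le w^{q,r'}+11\theta$, *where* $w'=w^{q',r'}$.

*Proof.* We use backward induction over layers. Fix a nonterminal $x$ and assume the claim on all later layers. By Lemma A.2, $w'\le v+2\delta$ there. Hence $Pw'\le v+3\delta$ at $x$ and on later layers. It suffices to prove

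$$\Pi^\pi(Pw')(x)\le\bar u(x)+11\theta.\tag{6}$$

Indeed, $\Pi^\pi(Pw')\le\max\{Pw',\bar\ell\}$ always holds. Together with (6), this gives $\Pi^\pi(Pw')\le\Pi(Pw'-11\theta)+11\theta$ at $x$. Then

$$w'=r'+(1-q)Pw'+q\,\Pi^\pi(Pw')\le r'+\Pi^q(Pw'-11\theta)+11\theta\le w^{q,r'}+11\theta .$$

To prove (6), take a run from $x$ with time 0 marked, and with later marks and cuts as in Thin. Keep each mark independently with probability $\pi(x_t)$, and call the other marks *dropped*. Let $W_t=\Pi(Pw')$ at kept marks, $W_t=Pw'$ at other nonterminal times, and $W_t=v$ at the terminal time. With $r'=0$ at terminal states,

$$\mathbb EW_0=\Pi^\pi(Pw')(x),\qquad\mathbb E_t[W_{t+1}+r'(x_{t+1})]=Pw'(x_t),\qquad W_t-M_t\le a_t+2\varepsilon .$$

Set $z=\bar u(x)+2\theta-M_0$, so that $Z_0^\pm\le z-\theta$. Call a time $t$

- *low* if $\max I_t\le z$;
- *safe* if $W_t-M_t\le z+\theta$;
- a *threat* if it is cut or $\min I_t>z$.

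Let $\nu$ be the first time that is safe or a threat. The terminal time is one or the other, and time 0 is not a threat.

*Step 1: waiting is a submartingale.* If $W_t>Pw'(x_t)$, then $t$ is a kept mark and $W_t=\bar\ell(x_t)$. In that case $W_t-M_t\le\min I_t+\theta$, so $t$ is safe or a threat. Thus $W_t\le Pw'(x_t)$ for $t<\nu$, and optional stopping gives

$$\textstyle\mathbb EW_0-M_0\le\mathbb E[W_\nu-M_\nu]+\gamma'\,\mathbb E\sum_{1\le t\le\nu}p'(x_t).\tag{7}$$

If $\nu\ge1$, then $\nu-1$ is neither safe nor a threat, which forces $|a_{\nu-1}-z|\le2\varepsilon$. Consequently

$$|Z^\pm_\nu-z|\le7\varepsilon,\qquad W_\nu-M_\nu\le z+7\varepsilon.\tag{8}$$

*Step 2: waiting rarely fails.* Unless $t$ is a dropped mark, $W_t-M_t\le\max I_t$. So every low time is either safe or a dropped mark. Let $\Xi$ be the sum of $Y_t$ over low times $t<\nu$. Let $E_t$ be the event that $t\le\nu$ and $t$ is low and marked. This event is determined before the decision to keep the mark. By (4),

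$$\textstyle\mathbb E\,\Xi\le\sum_t\mathbb E[\mathbf 1_{E_t}(1-\pi)y]\le\kappa\sum_t\Pr(E_t\text{ and the mark at $t$ is kept})\le\kappa .$$

The last inequality holds because a kept low mark ends the wait.

Suppose $\nu$ is not safe. Then it is a threat, and $Z^+_\nu>z$. For a cut, this follows from $Z_\nu^+=a_\nu+2\varepsilon\ge W_\nu-M_\nu$. Going backward from $\nu$ to 0, the quantity $\min\{Z_t^+,z\}$ therefore falls by at least $\theta$. It falls only at low times, and by at most $Y_t$. Hence $\Xi\ge\theta$, an event of probability at most $\kappa/\theta$. By (8),

$$\mathbb E[W_\nu-M_\nu]\le z+\theta+7\varepsilon\kappa/\theta=z+8\theta .$$

*Step 3: waiting uses few ticks.* Suppose $\nu\ge1$, and follow $Z=Z^+$ or $Z^-$ backward from $\nu$ to 0. There are no threats before $\nu$, so $\max\{Z,z\}$ never increases. By (8), the downward moves at times that are not low total at most $7\varepsilon$. The upward moves exceed the downward moves by $Z_0-Z_\nu\le7\varepsilon$.

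Adding over both sequences gives $\sum_{t<\nu}Y_t\le2\Xi+42\varepsilon$. Hence $\mathbb E\sum_{t\le\nu}Y_t\le2\kappa+56\varepsilon$. At most one cut occurs up to $\nu$, so $\mathbb E\sum_{1\le t\le\nu}\tilde p/n\le1$. By (4), the last term of (7) is at most $61\gamma'\varepsilon/\kappa\le\theta$.

Thus $\mathbb EW_0\le M_0+z+9\theta=\bar u(x)+11\theta$, which is (6). ∎

Lemmas A.2 and A.3 prove (S1).

**Cost.** The variable $Y_0$ depends only on the run up to its first cut or terminal time. Over that stretch, $\mathbb E\sum\tilde p\le n+1$.

Replace $Dh$ at every step by an average of $m$ copies of $B$. Replace $h$ at marks and at the terminal time by an average of $m$ copies of $H$. At a mark, project onto the two defining intervals in succession. A projection is 1-Lipschitz in the supremum norm, jointly in its argument and its endpoints. So the error in $Y_0$ is at most four times the largest endpoint error.

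By Doob's inequality for the sums of $B$, and by summing variances for $H$, this error has mean $O(\varepsilon\sqrt{n/m})$. We have $Y_0\le14\varepsilon$ and $\varepsilon/\kappa\le n$. Therefore $m=n^{O(1)}$, followed by averaging $n^{O(1)}$ runs and clipping to $[0,14\varepsilon]$, gives the required $\hat y$.

A step at state $x'$ has expected cost $O(m(F+F_h)\tilde p(x'))$, so $\hat y$ costs $n^{O(1)}(F+F_h)$. It is computed with probability $q(x)\le\tilde p(x)$. The new sampler thus has expected cost $n^{O(1)}(F+F_h)\,\tilde p(x)$. Since $\tilde p\le np'$, this proves (S3). Finally, $p'\ge\rho/n$ by (4). ∎

### A.2 Proof of Proposition 4.4

Write $\mu=1-\lambda=\gamma_*/6$, so that $\mu\varepsilon\le\delta$.

**The blended value.** Equation (3) says that $w=w^{q,r}$ for

$$r=\mu\big[(p-q)(h-Pw)+q(h-\Pi Pw)\big].$$

Suppose $|w-v|\le2\delta$ on all later layers. Then $Pw$ and $\Pi Pw$ are within $3\delta$ of $v$ on the current and later layers, so $|r|\le2\mu\varepsilon p$ there. Apply (S1) with $r$ set to zero on earlier layers. It gives $|w-v|\le2\delta$ on the current layer. By induction,

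$$\|w-v\|\le2\delta,\qquad|\omega-v|\le4\delta,\qquad|r|\le2\mu\varepsilon p .$$

**Samplers.** Let $\Omega$ be an estimator of $\omega$ whose root-mean-square (RMS) error is at most $e\le2\varepsilon$ at every state and for either kind of tick. Along a run from $x$, define

$$\textstyle\mathcal E[\Omega](x)=H(x)-\sum_{t<\sigma}B(x_t)-H(x_\sigma)+\Omega_\sigma .$$

Define $\mathcal E^+[\Omega](x)$ in the same way, using the first tick or terminal time $\sigma^+\ge1$.

By optional stopping, the terms in $H$ and $B$ have total mean zero. So the two means are $f(x):=\mathbb E_x\Omega_\sigma$ and $Pf(x)$, which are within $e$ of $w(x)$ and $Pw(x)$.

The sum $\sum_{t\le\sigma}p(x_t)$ has mean at most 1 from every state, and hence second moment at most 2. With (H2) and $\rho\le np$, this shows that both estimators have RMS distance $O(n\varepsilon)$ from $v(x)$. Apart from the call to $\Omega$, each costs $O(n(F+F_h))$.

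Let $\Omega_0=H$ at ticks, and let every $\Omega_i$ equal $v$ at terminal states. Define $\Omega_{i+1}$ by (3), replacing $h$ by an average of $m$ copies of $H$, and $Pw$ by an average of $m$ copies of $\mathcal E^+[\Omega_i]$. The RMS errors satisfy

$$e_0\le2\varepsilon,\qquad e_{i+1}\le\lambda e_i+O(n\varepsilon/\sqrt m).$$

Choose $m=O(n^2)$ so that the last term is at most $\mu^2\varepsilon/2$. Choose the constant $d$ so that $2\lambda^d\le\mu/2$. Then $e_d\le\mu\varepsilon$, and $\Omega_d$ costs $n^{O(1)}(F+F_h)$.

The new heuristic is $h'(x)=\mathbb E_x(\Omega_d)_\sigma$, with $\rho'=p$ and scale $\varepsilon'=4\delta$. Let $H'$ and $H^+$ be averages of $O(n^2)$ copies of $\mathcal E[\Omega_d]$ and $\mathcal E^+[\Omega_d]$, enough to have variance at most $\delta^2$. Let $B'(x)$ call the schedule, and return $\Omega_d-H^+(x)$ on a tick and 0 otherwise.

**Verification.** Since $\|h'-w\|\le\mu\varepsilon$, we have $\|h'-v\|\le3\delta$. This gives (H1).

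Conditioning on the schedule at time 0 shows that $\mathbb EB'=Dh'$. Given a tick, both $\Omega_d$ and $H^+$ have RMS distance at most $5\delta$ from $v(x)$. As $10\delta\le3\varepsilon'$, (H2) follows. The same conditioning gives $|Dh'-Dw|\le2\mu\varepsilon p$.

For (H3), let $\|g-v\|\le\delta$, so that $g\in[\bar\ell,\bar u]$. The point $w-r$ lies between $Pw$ and $\Pi Pw$. By Lemma B.3,

$$|Dw-r|+|w-r-g|=|Pw-g|\le P|w-g|+|Dg| .$$

It follows that

$$|Dh'|\le|Dg|+\gamma_*\varepsilon p-D|w-g| .$$

The last term telescopes along a run, and $\|w-g\|\le3\delta$. With (S2), we obtain $|Dh'|\preceq_{4\delta}2|Dg|$. The second part of (H3) follows directly from (S2). ∎

### A.3 Proof of Theorem 4.1

Choose the least $K$ with $\varepsilon_K\le\varepsilon/2$. By Lemma B.1 we may assume $\|Dv\|\le\varepsilon_K/4$, at the price of multiplying the horizon by $O(1/\varepsilon)$. Below, $T$ denotes the new horizon. Heuristic 0 satisfies Definition 3.1 with cost $F_0=O(T)$.

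Consider the construction of heuristic $k+1\le K$. The initial schedule is valid because a reward of size $\gamma$ per step totals at most $\gamma T$. The accumulated loss is at most $\theta_\iota+13\sum_i\theta_i\le\delta$. Stage $i+1$ outputs a tolerance of at most $\theta_{i+1}=\theta_i/2$. So Proposition 4.3 applies at every stage.

Since $\theta_0=2^{-11}\varepsilon_k$, the final tolerance is $\gamma_*\varepsilon_k$. Proposition 4.4 then gives a heuristic of scale $\varepsilon_{k+1}$.

For the cost, note that $\varepsilon_{j_i}/\theta_i\le2^{11\cdot2^i}$. The parameter $n$ of stage $i$ therefore satisfies

$$n_i\le2^{O(2^i)}\quad(i<\iota),\qquad n_\iota\le T\,2^{O(2^\iota)} .$$

The cost of heuristic $j_i$ is multiplied only by the overheads of stages $i,\dots,0$ and of Blend. Also $2^\iota\le2(k+1)$. So there are absolute constants $A\ge2$ and $b'$ such that

$$F_{k+1}\le\sum_{i<\iota}A^{2^i}F_{k+1-2^i}+T^{b'}A^{2(k+1)} .$$

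Put $Q=4A^2$. We have $\sum_{d\ge1}(A/Q)^d\le1/3$ and $A^2/Q=1/4$. Induction gives $F_k\le T^{b'}Q^k$ for $k\ge1$. Hence $F_K$ is polynomial in the original horizon and $1/\varepsilon$.

By (H1) and Chebyshev's inequality, one call to the last sampler $H$ is within $\varepsilon$ of $v(x)$ with probability at least $3/4$. Return the median of $O(\log(1/\alpha))$ calls. ∎

### A.4 Proof of Corollary 4.2

**Part 1.** At each time, the maximizer computes $\hat v$ within $\varepsilon$ with failure probability $\varepsilon/T$. She stops if $\ell\ge\hat v-\varepsilon$. When the estimates are accurate, she stops no later than the first time $v=\ell$, and until then $v$ is a submartingale. She receives at least $v-2\varepsilon$ if she stops, and at least $v$ if her opponent does. Her loss is $O(\varepsilon)$. The minimizer is symmetric.

**A common reduction.** Suppose $z=c+s\,\Pi_{[\alpha,\beta]}(Pz)$, where $s(x)=\pm1$, and $c,\alpha,\beta$ and the terminal values are $O(1)$. Add coordinates $(C,\varsigma)$ to the state. They start at $(0,1)$ and update to $C'=C+\varsigma c$ and $\varsigma'=\varsigma s$.

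The function $C+\varsigma z$ then satisfies (1) with interval $C'+\varsigma'[\alpha,\beta]$. Its range is $O(T)$, so after rescaling Theorem 4.1 estimates $z$. Averaging over successors estimates $Pz$.

**Part 2.** Let $z=V_2-V_1$ and $\alpha_i=r_{i1}-r_{i2}$. Then

$$z=r_{21}-r_{11}+(Pz-\alpha_2)_+-(Pz-\alpha_1)_+ ,$$

which has the form above. Acting greedily on estimates of $Pz$ with error $\varepsilon/T$ and failure probability $\varepsilon/T^2$ loses $O(\varepsilon)$. Averaging the returns of this policy estimates the value.

**Part 3.** By induction, $-V_i$ is convex in $i$. Its slopes $z_i=V_{i-1}-V_i$ satisfy

$$z_i=\Pi_{[-c^+,\,c^-]}\big(f_x(i)-f_x(i-1)+Pz_i\big).$$

Each of these recursions has the form above. Proceed as in part 2, with the error and failure probability divided by $S$.

**Part 4.** Attach an independent uniform $U\in[0,1]$ to each state. Let $[\alpha,\beta]$ be the closure of $\{\varphi_x'>U\}$, or a single point of $[0,1]$ if this set is empty. For $a\in[0,1]$,

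$$\varphi_x(a)=\mathbb E_U\big[\varphi_x(0)-\alpha+\Pi_{[\alpha,\beta]}(a)\big].$$

Apply the reduction to the augmented chain and average over the first $U$. ∎

### A.5 Proof of Theorem 4.5

**The instance.** Let $m=4^r$ and $\delta_k=16^{-k}/4$. The state records its whole history. A run passes through blocks of levels $K,\dots,1$. A block has depths $0,\dots,2m+3$. The state at depth $2m+4$, called an *exit*, is the root of the next block. Roots of level 0 are terminal.

Each root has a hidden type $\chi\in\{\pm1\}$ and a fresh hidden index $J$, uniform on $\{1,\dots,m\}$. Put $\tau=2J$ if $\chi=1$, and $\tau=2J+1$ otherwise. Each state at depth $t\ge1$ has a fresh visible sign $\xi_t$ and a fresh hidden sign $s_t$. The type of the exit is $\chi'=s_\tau\xi_{\tau+1}$. Hidden variables are part of the state, but the simulator reveals them only through terminal payoffs.

The modes are $\mathsf A,\mathsf B,\mathsf C,\mathsf W$, with the following moves.

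- At a root of level $k\ge1$, the move $\mathsf A\to\mathsf W$ earns $-5\delta_k$. The other three modes move to $\mathsf B$ for free.
- At depths $1\le t\le2m+3$, the modes $\mathsf A,\mathsf B,\mathsf W$ may stay put for free. Mode $\mathsf C$ moves for free to $\mathsf A$ if $\xi_t=1$, and to $\mathsf B$ otherwise.
- At even depths $t\ge2$, the move $\mathsf W\to\mathsf C$ is also free.

All other moves earn $-1$. They are never optimal, because all values computed below lie in $[-1/4,1/4]$. The terminal payoff is $\chi\delta_0$ in mode $\mathsf A$ and zero in the other modes.

**Its value.** We claim that at a root of level $k$, $V_{\mathsf A}=\chi\delta_k$ and the other three values are zero. Assume this at level $k-1$, and write $\delta=\delta_{k-1}$.

Entering $\mathsf C$ at depth $t$ is worth $\delta\,\mathbb E_t[\mathbf 1\{\xi_{t+1}=1\}\chi']$. This equals $0$ for $t<\tau$, equals $s_\tau\delta/2$ for $t=\tau$, and equals $\chi'\delta/2$ for $t>\tau$. An even depth always remains after $\tau$, so staying in $\mathsf W$ at depth $\tau$ is worth $\delta/4$.

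Thus entering $\mathsf W$ at the root is worth $\delta/4$ if $\tau$ is odd, and $3\delta/8$ if $\tau$ is even. Subtracting $5\delta/16$ proves the claim. An $\varepsilon$-accurate estimate of $V_{\mathsf A}$ therefore reveals the type of the top root.

**Lazy evaluation.** We generate types only when they are needed, and call the first evaluation of a type a *request*. Sampling a terminal state requests its type.

Consider a request for an exit of some block. If it is the first such request in that block, return a fresh sign. Otherwise, find a previously requested exit that shares the deepest ancestor with it, say at depth $d$. Compare $\lfloor d/2\rfloor$ with the block's index $J$.

- If $\lfloor d/2\rfloor<J$, the ancestor at depth $\tau$ is not shared with any requested exit. Return a fresh sign.
- If $\lfloor d/2\rfloor>J$, both $s_\tau$ and $\xi_{\tau+1}$ are shared. Copy the earlier type.
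- If $\lfloor d/2\rfloor=J$, call the block *resolved* and request the type of its root.

Once a block is resolved, $\tau$ is known. The current and later requests receive a fresh sign if $d<\tau$. Otherwise they are answered by recovering $s_\tau$ from the earlier exit. This procedure generates the correct joint law.

**Counting requests.** Fix a block, and condition on all randomness except its index $J$. Until the block is resolved, $J$ affects the execution only through the comparisons. Fewer than $2^r$ values of $J$ therefore lead to resolution within $r$ comparisons. Whether a first comparison occurs does not depend on $J$. If $N$ is the number of comparisons made up to resolution, then

$$\Pr(\text{resolved})\le\frac{2^r}{m}\Pr(N\ge1)+\frac{\mathbb EN}{r}\le\frac2r\,\mathbb EN .$$

Let $R_k$ be the number of requests for types of level $k$. Summing over the blocks of level $k$ gives $\mathbb ER_k\le(2/r)\,\mathbb ER_{k-1}$. Also, $R_0$ is at most the number of simulator calls.

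Run the algorithm for both top types with the same randomness. The two executions agree unless the top type is requested. Success probability $2/3$ for both types forces $\mathbb ER_K\ge1/3$. Hence the expected number of calls is at least $\frac13(r/2)^K$. Fixing the top index $J$ gives a single instance with this property. ∎

## Appendix B: Technical Lemmas

**Lemma B.1.** *For any $\beta\in(0,1)$, a stopping game can be replaced by one with the same values at the original states, horizon $O(T/\beta)$, and $\|Dv\|\le\beta$.*

*Proof.* Replace each nonterminal $x$ by deterministic steps $(x,0),\dots,(x,\lceil1/\beta\rceil)$, followed by the original transition. Give $(x,i)$ the interval $[\ell-i\beta,u+i\beta]\cap[0,1]$. These intervals are nested, and the last one is $[0,1]$. So the value at $(x,i)$ is the projection of $Pv(x)$ onto its interval, and consecutive values differ by at most $\beta$. ∎

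**Lemma B.2.** *If $f\preceq_ag$, there is a function $\Psi$ with $0\le\Psi\le a$ and $f\le g+D\Psi$.*

*Proof.* Let $\Psi(x)=\sup_\tau\mathbb E_x\sum_{t<\tau}(f-g)(x_t)$. Then $\Psi=\max\{0,\,f-g+P\Psi\}$ at nonterminal states. ∎

**Lemma B.3.** *Let $\Pi$ be the projection onto an interval $I$, and let $\zeta\in I$. If $z'$ lies between $z$ and $\Pi z$, then $|z-z'|+|z'-\zeta|=|z-\zeta|$. For $\theta\ge0$,*

$$\Pi(z+\theta)\le\Pi z+\theta-\min\{\theta,\operatorname{dist}(z,I)\}.$$

*Proof.* The point $\Pi z$ lies between $z$ and $\zeta$, which gives the identity. The increment $\Pi(z+\theta)-\Pi z$ is zero if $z$ lies above $I$. Otherwise it is at most $(\theta-\operatorname{dist}(z,I))_+$. ∎

**Lemma B.4.** *Let $N$ be a square-integrable martingale with $N_0=0$, and let $\tau$ be a bounded stopping time. For $\theta>0$ there is a process $\tilde N$ with $|\tilde N-N|\le\theta/2$ and*

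$$\textstyle\mathbb E\sum_{t<\tau}|\tilde N_{t+1}-\tilde N_t|\le2\,\mathbb EN_\tau^2/\theta .$$

*Proof.* Start $\tilde N$ at zero, and reset it to $N_t$ whenever the two differ by more than $\theta/2$. Each jump is at most $2/\theta$ times its square. The jumps are increments of $N$ between consecutive stopping times. By orthogonality, their squares up to time $\tau$ have total expectation at most $\mathbb EN_\tau^2$. ∎
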